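# A Short Proof of the Complexity Classification of Finite-Horizon Markov Decision Process Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mundhenk, Goldsmith, Lusena and Allender classified the policy evaluation and policy existence problems for flat, succinct and compressed Markov decision processes, obtaining completeness for classes from NL to EXPSPACE. This paper gives a short proof of the whole classification, treating the three representations together. One sampling lemma replaces the calculus of counting functions, and three small constructions give all the lower bounds. The proof also fills the two entries that were left open. It corrects a third entry, listed as PSPACE-complete, which is NEXP-complete.

## 1 Introduction

A Markov decision process (MDP) is a random system steered by a controller. The controller sees all, part or none of the state, chooses actions according to a policy, and collects rewards for a fixed number of steps. The *evaluation problem* asks whether a given policy has positive expected reward. The *existence problem* asks whether some policy of a given type does.

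The main result of Mundhenk, Goldsmith, Lusena and Allender [13] is the classification of these problems in their Tables 1–3. We prove it in the following form, where $n$ is the number of states.

**Main Theorem** *Each problem in Table 1 is complete for the class shown. Moreover:*

*(a) With at most $\log n$ actions the compressed column is unchanged, except that the unobservable stationary entry $\mathrm{NP}^{\mathrm{PP}}$ becomes PP.*

*(b) Stationary existence for unobservable compressed MDPs with horizon $n$ is PSPACE-complete.*

*(c) Evaluation for succinct MDPs with nonnegative rewards and horizon $\log n$ is NP-complete.*

| | Flat, horizon $n$ | Succinct, horizon $n$ | Compressed, horizon $\log n$ | Theorems |
|---|---|---|---|---|
| **Evaluation**, any observability | PL / NL | PSPACE / PSPACE | PP / NP | 4.2 / 5.1 |
| **Existence, partially-observable** | | | | |
| Stationary | NP / NP | NEXP / NEXP | NEXP / NP | 6.4 / 5.1, 5.3 |
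| Time-dependent | NP / NL | NEXP / PSPACE | NEXP / NP | 6.4 / 5.1 |
| History-dependent | PSPACE / NL | EXPSPACE / PSPACE | PSPACE / NP | 6.3 / 5.1 |
| **Existence, fully-observable** | | | | |
| Stationary | NP† / NL | NEXP† / PSPACE | NEXP‡ / NP | 6.4 / 5.1 |
| Time- or history-dependent | P / NL | EXP / PSPACE | PSPACE / NP | 6.2 / 5.1 |
| **Existence, unobservable** | | | | |
| Stationary | PL / NL | PSPACE / PSPACE | $\mathrm{NP}^{\mathrm{PP}}$ / NP | 6.7 / 5.1 |
| Time- or history-dependent | NP / NL | NEXP / PSPACE | $\mathrm{NP}^{\mathrm{PP}}$ / NP | 6.3, 6.7 / 5.1 |

Table 1: Completeness for arbitrary rewards / nonnegative rewards

The entries marked † are open in [13]. The entry marked ‡ is given there as PSPACE (Corollary 6.14), but the membership argument does not cover stationary policies. By Theorem 6.4 below, that claim is false unless PSPACE = NEXP.

Every other entry of the three tables is proved as stated in the theorem to which it points. In particular, the $\mathrm{NP}^{\mathrm{PP}}$ printed under evaluation in Table 3 of [13] points to a theorem about existence. These remarks concern the report; no comparison with the journal version [14] is made.

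The original upper bounds use three matrix-powering lemmas, the function classes #L, GapL, #P, GapP and #PSPACE, and imported closure theorems. The lower bounds use separate reductions from machines, reachability, satisfiability and quantified formulas. Two are adapted from Papadimitriou and Tsitsiklis [17], and several succinct versions are stated without proof. Later treatments [11, 12] cover parts of the picture and also use formula reductions. The closest, by Littman, Goldsmith and Mundhenk [11], evaluates plans as Markov chains and reaches $\mathrm{NP}^{\mathrm{PP}}$ through the intermediate problem E-MAJSAT and Torán's theorem [21].

The present proof saves work in three places.

- Only the sign of an expectation matters, so we sample one term of it instead of computing it. No function classes are needed.
- One polynomial inequality, proved here, replaces the closure theorems of [1, 2, 21].
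- All lower bounds outside Theorem 6.4 come from running a Turing machine while storing either its whole work tape or one cell. Changing the machine's resource bound changes the column of the table, so there is no separate succinct argument.

The devices themselves have earlier sources. Secretly watching one tape cell goes back to the games of Reif [19]. It is used for space-bounded machines and unbounded play by Rintanen [20] and by Chatterjee, Doyen, Henzinger and Raskin [8]; see also [7]. Here it is applied to time-bounded machines. The polynomial is Newman's [15], used as in [1, 2, 9]. Theorem 6.4 uses the clause–variable game of Fortnow, Rompel and Sipser [10]; compare the NEXP-hardness proof in [3]. Chatterjee and Doyen [6] proved stationary planning in explicit graphs NP-complete when the horizon and threshold are given, which is essentially the flat entry †. Configurations as states, large penalties, consistency enforced by observations, and the path argument of Theorem 5.1 all appear in [13].

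Sections 2 and 3 fix the definitions. Section 4 treats evaluation, Section 5 nonnegative rewards, and Section 6 existence.

## 2 Definitions and Preliminaries

### 2.1 Complexity Classes

A *sampler* is a polynomial-time machine that flips fair coins and outputs $-1$, $0$ or $1$. Its *mean* is its expected output. A set is in PP if it consists of the inputs on which some sampler has positive mean. It is in PL if the sampler can be taken to use logarithmic space.

This agrees with the definition by counting accepting and rejecting paths. Given a machine with binary branching, extend all paths to the same number of flips. Output the verdict $\pm1$ if the added flips are all heads, and $0$ otherwise. Conversely, equalize the number of flips of a sampler, and add one more flip to settle the output $0$.

Multiplying independent outputs multiplies the means. Choosing uniformly among $2^j$ samplers averages the means. For polynomially many samplers, these operations need only counters and a running product in $\{-1,0,1\}$.

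We use three classical facts, none of which concerns MDPs.

- **(F1)** $\mathrm{NL}\subseteq\mathrm{PL}\subseteq \mathrm{P}\cap\mathrm{DSPACE}(\log^2)$ [4].
- **(F2)** Alternating logarithmic space, polynomial time, polynomial space and exponential time equal P, PSPACE, EXP and EXPSPACE, respectively [5].
- **(F3)** 3SAT is NP-complete under logspace reductions. It is NEXP-complete when the formula is given by a circuit mapping $(j,k)$ to the $k$th literal of clause $j$ [16, 18].

### 2.2 Processes, Policies and Performances

An MDP has $n$ states, an initial state $s_0$, and at most $n$ actions and $n$ observations. In state $s$ the controller observes $o(s)$. Action $a$ then pays the integer $r(s,a)$ and leads to $s'$ with probability $t(s,a,s')$. These probabilities sum to $1$, or to $0$, in which case the process ends. The MDP is *fully-observable* if $o$ is the identity, *unobservable* if $o$ is constant, and *partially-observable* in general.

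A *stationary* policy maps the current observation to an action. A *time-dependent* policy may also use the time, and a *history-dependent* policy may use all observations so far. The last two types coincide for unobservable MDPs. The *performance* for horizon $h$ is the expected total reward at times $0,\dots,h-1$, as computed in [13, Lemma 4.2].

## 3 Representations and Computational Questions

An MDP has *precision* $b$ if its probabilities are multiples of $2^{-b}$ and its rewards satisfy $|r|<2^b$. Logarithms are rounded up.

- A *flat* MDP is given by tables, and $b=h=n$.
- A *succinct* MDP is given by circuits returning any requested bit of the tables, and $b=h=n$.
- A *compressed* MDP is given by such circuits, and $b=h=\log n$.

These horizons apply unless another is stated. As in [13], inputs are assumed to be well formed. In the evaluation problem the policy is stationary or time-dependent, and is given by a table in the flat case and by a circuit otherwise.

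A triple of classes refers to the flat, succinct and compressed cases, in that order. Reductions are many-one. They use logarithmic space in the flat case and polynomial time otherwise.

**Expansion.** A circuit description determines tables of exponential size, any bit of which is computable in polynomial space. Our flat algorithms work for every horizon $h\le n$, so we may run them on these tables, recomputing bits on demand. By (F1), a flat bound of NL or PL becomes PSPACE. Flat bounds of P, NP and PSPACE become EXP, NEXP and EXPSPACE.

**Machines.** A machine $Q$ has a read-only input $x$ and one initially blank work tape with cells $0,1,2,\dots$. A head that would leave its tape stays put. Each nonhalting configuration has two moves, numbered $0$ and $1$ and possibly equal. Every computation halts in fewer than $T$ steps, where $T$ is a power of two. For space-bounded machines a clock ensures this.

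Nonhalting control states are either *choice* states or *coin* states. In an alternating machine these are the existential and the universal states, respectively. A configuration is *winning* if the alternating machine accepts from it, and *losing* otherwise.

**Padding.** To *stop* means to enter an absorbing state with reward $0$. In every reduction below, states are tuples, and each bit of $t$, $o$ and $r$ is found by direct inspection of $x$ and the tuples. Malformed states stop. If the tuples have logarithmic length, the tables can be printed in logarithmic space. If they have polynomial length, the inspection is compiled into circuits.

The machine simulations need horizon and precision $O(T^2)$. We add unreachable states until $n=2^w$, with $w$ even and with $h$ and $b$ large enough. This is possible for polynomial $T$ in the flat and compressed cases, and for exponential $T$ in the succinct case.

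## 4 Policy Evaluation Problems

**Lemma 4.1** *There is a sampler that, given a flat or compressed MDP and a stationary or time-dependent policy, has mean equal to a positive multiple of the performance. In the flat case it uses logarithmic space.*

**Proof** Consider first a number $z=\pm\sum_{\ell=0}^b z_\ell2^{-\ell}$ with bits $z_\ell$. Flip at most $b+1$ coins. Output $\pm z_\ell$ if the first head follows exactly $\ell$ tails, and $0$ if there is no head. This *sample of $z$* has mean $z/2$.

Write $a_i$ for the policy's action in state $s_i$ at time $i$. The performance is $\sum_{k<h}\rho_k$, where
$$\rho_k=\sum_{s_1,\dots,s_k} t(s_0,a_0,s_1)\cdots t(s_{k-1},a_{k-1},s_k)\,r(s_k,a_k).$$

Let $w=\log n$ and $N=2^w$. Choose $k$, and then $s_1,\dots,s_k$ one at a time, uniformly from $\{0,\dots,N-1\}$. Output $0$ if $k\ge h$ or some $s_i$ is not a state. Along the way, multiply independent samples of the $k$ transition probabilities and of $r(s_k,a_k)/2^b$. For fixed $k<h$, the product has mean $\rho_k(2N)^{-k}2^{-b-1}$.

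Finally flip $(w+1)(h-k)$ more coins. Output the product if all are heads, and $0$ otherwise. The overall mean is the performance divided by $N(2N)^h2^{b+1}$. The time is polynomial, and only counters, two states, an action and the running product are stored. □

The first construction stores the whole tape. The states of $M(Q,x)$ are the configurations of $Q$ on $x$. In a choice state the action selects the move, and in a coin state each move has probability $1/2$. A halting configuration pays a specified amount and stops.

If $Q$ has only coin states, one action suffices. There is then only one policy, so evaluation and existence coincide for every policy type and every observability.

**Theorem 4.2** *For every observability, evaluation is complete for* (PL, PSPACE, PP). *Hardness holds with one action.*

**Proof** Membership follows from Lemma 4.1 and expansion. For PL and PP, let $Q$ be a sampler for the given set and pay its output. The performance of $M(Q,x)$ is then the mean of $Q$. For PSPACE, let $Q$ be a deterministic polynomial-space machine, and pay $1$ for acceptance and $0$ for rejection. □

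## 5 MDPs with Nonnegative Rewards

**Theorem 5.1** *With nonnegative rewards, all evaluation and existence problems are complete for* (NL, PSPACE, NP), *apart from partially-observable stationary existence in the flat and succinct cases. Evaluation for succinct MDPs with horizon $\log n$ is NP-complete.*

**Proof** Call $s_0,a_0,\dots,s_k,a_k$ a *witness* if $k<h$, all its transitions have positive probability, and $r(s_k,a_k)>0$. A policy has positive performance exactly when it prescribes the actions along some witness.

In the flat case, guess a witness step by step. For evaluation, compare each action with the given policy. For unobservable stationary existence, compare it with $a_0$. Time- and history-dependent existence need no comparison. Neither does fully-observable stationary existence, since a shortest witness repeats no state. This gives NL, and PSPACE by expansion.

For horizon $\log n$, guess the whole witness, with the position of a nonzero bit in each number that must be positive. For evaluation, compare it with the policy. For stationary existence, check that equal observations receive equal actions. This gives NP, even for succinct MDPs.

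For hardness, take a nondeterministic logspace machine, a deterministic polynomial-space machine, or a nondeterministic polynomial-time machine. Treat all its nonhalting states as coin states, and let $M(Q,x)$ pay $1$ for acceptance and $0$ for rejection. □

The second construction stores one cell and asks the controller for the rest. For $c<T$, the *run watching $c$* has states $(c,\gamma,i,\sigma)$. Here $\gamma$ is the content of cell $c$, $i\le T$ counts steps, and $\sigma$ holds the control state and head positions of $Q$. Initially $\gamma$ is blank, $i=0$, and $\sigma$ is initial.

An action is a pair $(\gamma',d)$, consisting of a *report* of the scanned work symbol and a move number. The first applicable rule below is used.

1. If $\sigma$ is halting, the run accepts or rejects accordingly.
2. If $i=T$, or if the work head is on $c$ and $\gamma'\ne\gamma$, the run rejects.
3. The run makes a move of $Q$ as though $\gamma'$ were scanned: move $d$ in a choice state, and a random move in a coin state. It updates $\sigma$ and $i$, and updates $\gamma$ if cell $c$ is written.

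The number of states is polynomial in $T$ and $|x|$, and the number of actions is constant. A sequence of actions and coin outcomes also determines a *true computation*, in which $Q$ uses the same move numbers on its real tape.

**Lemma 5.2** *If all reports are correct for the true computation, every run follows that computation and gives its verdict. Otherwise every run follows it up to the first false report, and the run watching the cell then scanned rejects.*

**Proof** By induction, as long as all reports have been correct, $\sigma$ and $\gamma$ agree with the true computation. The first false report therefore triggers rule 2 in the run watching the scanned cell. □

**Theorem 5.3** *With nonnegative rewards, partially-observable stationary existence is NP-complete for flat MDPs and NEXP-complete for succinct MDPs.*

**Proof** In the flat case, guess the policy and evaluate it in $\mathrm{PL}\subseteq\mathrm P$. Expansion gives the succinct bound.

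For hardness, let $Q$ be a nondeterministic machine with only choice states and with $T$ polynomial or exponential, respectively. Perform the runs watching $0,1,\dots,T-1$ in succession. Stop without reward if one rejects. Pay $1$ and stop if all accept.

The observation is the step counter $i$. A stationary policy is thus one action sequence, replayed in every run. By Lemma 5.2, all runs accept exactly when that sequence correctly describes an accepting computation. □

## 6 Policy Existence Problems

### 6.1 General Upper Bounds

**Lemma 6.1** *Stationary and time-dependent existence are in* (NP, NEXP, NEXP). *History-dependent existence is in* (PSPACE, EXPSPACE, PSPACE). *For fully-observable MDPs, time- and history-dependent existence coincide and are in* (P, EXP, PSPACE).

**Proof** For the first claim, guess and evaluate a flat policy, and apply expansion.

The rest is standard dynamic programming. For a history $\eta=(o_0,a_0,\dots,a_{k-1},o_k)$, let $\beta_\eta(s)$ be the probability that its actions produce its observations and end in $s$. Put $V(\eta)=0$ if $k=h$, and otherwise
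$$V(\eta)=\max_a\Big(\sum_s\beta_\eta(s)\,r(s,a)+\sum_{o'}V(\eta,a,o')\Big).$$
A policy can reconstruct its past actions, and it chooses independently after different histories. Hence $V(o(s_0))$ is the optimal performance.

Evaluate the recursion depth first, computing each $\beta_\eta(s)$ by enumerating state sequences. The depth is $h$, and all numbers have $O(hb)$ bits. This takes polynomial space in the flat and compressed cases.

Under full observability, a history ending in $s$ at time $k$ satisfies $V(\eta)=\beta_\eta(s)W_k(s)$ by induction, where
$$W_h=0,\qquad W_k(s)=\max_a\Big(r(s,a)+\sum_{s'}t(s,a,s')W_{k+1}(s')\Big).$$
So a time-dependent policy is optimal, and in the flat case $W$ is computable in polynomial time. Expansion gives both succinct bounds. □

### 6.2 Time- and History-Dependent Policies

In this subsection acceptance pays $1$, rejection pays $-4^T$, and the process then stops. A policy that is always accepted has performance $1$. A policy that is rejected with probability at least $4^{-T}$ has negative performance.

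**Theorem 6.2** *Fully-observable time- and history-dependent existence are complete for* (P, EXP, PSPACE).

**Proof** Membership is Lemma 6.1. By (F2), take $M(Q,x)$ for an alternating machine using logarithmic space, polynomial space or polynomial time, respectively. If $Q$ accepts $x$, a policy that chooses winning successors is always accepted. Otherwise, against any policy, the coins keep the configuration losing with probability at least $2^{-T}$. □

**Theorem 6.3** *Partially-observable history-dependent existence is complete for* (PSPACE, EXPSPACE, PSPACE). *Unobservable time-dependent existence is NP-complete for flat MDPs and NEXP-complete for succinct MDPs.*

**Proof** Membership is Lemma 6.1, and hardness in the compressed case follows from Theorem 6.2.

Let $Q$ be alternating, with $T$ polynomial or exponential. The process chooses $c<T$ uniformly and performs the run watching $c$. We add to the state one bit holding the coin outcome of the preceding move of $Q$, or $0$ if there was none. Only this bit is observed.

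If $Q$ accepts $x$, the controller can reconstruct the true computation from its observations. It reports correctly and chooses winning successors, so it is always accepted.

Suppose $Q$ rejects $x$, and fix a policy. Build a true computation by following the policy in choice states and taking a losing successor in coin states, feeding the policy the corresponding observations. Every configuration is losing, so we reach either a false report or a rejecting configuration. By Lemma 5.2, the run watching some cell $c$ rejects on these coins. That cell and those coins occur with probability at least $T^{-1}2^{-T}\ge4^{-T}$. With (F2), this proves the first claim.

If $Q$ is nondeterministic, it has no coin states and the observation is constant. The same argument then proves the second claim. □

### 6.3 The Clause–Variable Game

The third construction works even with a constant horizon.

**Theorem 6.4** *Partially-observable stationary and time-dependent existence, and fully-observable stationary existence, are complete for* (NP, NEXP, NEXP).

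**Proof** Membership is Lemma 6.1. By (F3), take an explicit or succinct 3CNF formula with $K$ clauses. Repeat clauses to make $K$ a power of two. Pad so that $b>\log K$ and $h$ is even and at least $6$.

At time $0$ the process pays $1$ and moves to a uniformly random clause. At time $1$ the controller observes the clause and selects one of its three literals, which becomes the state at time $2$.

In the partially-observable version, the controller now sees only the variable of that literal. Its action assigns the variable a value: action $1$ means true, and actions $2$ and $3$ mean false. The process pays $-K$ if the literal is false and $0$ otherwise, and stops. A stationary or time-dependent policy amounts to a selection of literals and an assignment. Its performance is
$$1-\#\{\text{clauses whose selected literal is false}\}.\tag{1}$$
This can be positive exactly when the formula is satisfiable.

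In the fully-observable version, we hide the sign of the literal in the time. State $\neg y$ moves to state $y$. From $y$, the value false leads to a state $z$ directly, and the value true leads to $z$ through one waiting state. These steps pay nothing. From $z$ on, the process alternates forever between $z$, which pays $-K$, and $z'$, which pays $K$.

A stationary policy gives $y$ the same value whenever it arrives there. The first visit to $z$ occurs at the following time.

| Selected literal | $y$ true | $y$ false |
|---|---|---|
| $y$ | 4 | 3 |
| $\neg y$ | 5 | 4 |

Since $h$ is even, the cycle contributes $0$ if the selected literal is true and $-K$ if it is false. The performance is again (1). □

### 6.4 The Remaining Unobservable Cases

**Lemma 6.5** *Let $\mu_1,\dots,\mu_q$ be the means of a sampler on inputs $(x,1),\dots,(x,q)$, where $q\ge1$ is polynomially bounded and logspace computable from $x$. The condition "some $\mu_j$ is positive" is in PP. It is in PL if the sampler uses logarithmic space.*

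**Proof** Let $m$ be a polynomial bound on the number of flips, and put $v_j=\mu_j-2^{-m-1}$. Then $v_j$ is an odd multiple of $2^{-m-1}$, $|v_j|<2$, and $v_j>0$ exactly when $\mu_j>0$. Define
$$P(v)=\prod_{i=0}^m\Big(\frac{2^{-i}+v}{4}\Big)^{2q}.$$
No factor vanishes at $\pm v_j$, so $P(\pm v_j)>0$.

Suppose $v_j>0$. Every ratio $(2^{-i}+v_j)/|2^{-i}-v_j|$ is at least $1$. Some $2^{-i}$ is within a factor $2$ of $v_j$, and its ratio is at least $3$. Thus $P(v_j)/P(-v_j)\ge9^q$. By symmetry, this quotient is at most $9^{-q}$ when $v_j<0$.

Hence some $\mu_j$ is positive exactly when the $q$ quotients sum to more than $1$, that is, when
$$\sum_j P(v_j)\prod_{l\ne j}P(-v_l)\;-\;\prod_l P(-v_l)\;>\;0.$$
Each of these $q+1$ terms is, up to sign, a product of polynomially many factors $(2^{-i}\pm\mu_j\mp2^{-m-1}+0)/4$. Each factor is an average of four sampler means. Pad the list of terms with zeros to a power of two, choose a term uniformly, and multiply its sign by independent samples with these factors as means. The resulting sampler has the required sign and resource bounds. □

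**Corollary 6.6** (cf. [21]) *For every $A\in\mathrm{NP}^{\mathrm{PP}}$ there are a sampler and a polynomial $p$ such that $x\in A$ exactly when the mean on $(x,y)$ is positive for some $y\in\{0,1\}^{p(|x|)}$.*

**Proof** PP is closed under complement: for a sampler with at most $m$ flips, $\mu\le0$ is equivalent to $(2^{-m}-\mu)/2>0$.

Let $y$ list the choices and oracle answers of one computation of the oracle machine for $A$. Its queries are computable from $(x,y)$ in polynomial time. By Lemma 6.5, the condition "the computation rejects or some listed answer is wrong" is in PP. Take a sampler for its complement. □

**Theorem 6.7** *Unobservable stationary existence is complete for* (PL, PSPACE, $\mathrm{NP}^{\mathrm{PP}}$). *Its compressed case is PP-complete with at most $\log n$ actions, and PSPACE-complete with horizon $n$. Unobservable compressed time-dependent existence is $\mathrm{NP}^{\mathrm{PP}}$-complete, even with two actions.*

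**Proof** A stationary policy is a single action. When there are polynomially many actions, Lemmas 4.1 and 6.5 give the PL and PP bounds. Expansion gives both PSPACE bounds. The matching lower bounds are the one-action instances of Theorem 4.2. Its PSPACE instances use only the numbers $0$ and $1$, so they are also compressed instances with horizon $n$.

For the $\mathrm{NP}^{\mathrm{PP}}$ upper bounds, guess one action or $\log n$ actions and evaluate the policy with a PP oracle.

For hardness, take the sampler of Corollary 6.6. Let $Q$ write $y$ using choice states and then run the sampler on $(x,y)$. Let $M(Q,x)$ be unobservable and pay the sampler's output. All choices precede all coin flips, so an action sequence determines one $y$, and every $y$ arises. The performance is the mean on $(x,y)$. This settles the time-dependent case.

For the stationary case, let the actions be the strings $y$. The first action leads directly to the sampler's initial configuration on $(x,y)$, and later actions are ignored. □

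This proves all of Table 1. Part (b) of the Main Theorem is in Theorem 6.7, and part (c) is in Theorem 5.1. Part (a) follows from Theorem 6.7 and the fact that every reduction except the last uses a constant number of actions.

## 7 Discussion

Lemma 6.5 is the only step that needs an algebraic idea, and its content cannot be avoided. If action $j$ starts the $j$th sampler, the disjunction in that lemma becomes an unobservable stationary existence problem. Any proof of the PL entry for that problem therefore proves the logspace case of the lemma.

Theorem 6.4 explains the corrected entry. With a finite horizon, a stationary controller lacks information even when it sees the whole state, because it cannot see the time. One bit of that missing information is enough to play the clause–variable game.

The supplementary results of [13] on exact, median and average performance lie outside its three tables and are not treated here.
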